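# Limits of Aggregating Generators by Summation in Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of integer variables in exact aggregated formulations of the unit commitment (UC) problem. The bounds cover every formulation that retains all feasible fleet schedules and whose integer variables are sums, over the generators, of integer-valued functions of their individual schedules. The functions, the convex constraints, and the number of continuous variables are unrestricted. Any number of identical thermal generators is known to admit such a formulation with $O(T^2)$ integer variables over $T$ periods.

We show that one fuel limit per generator can destroy this property. For suitable hourly fuel coefficients of $O(T\log T)$ bits, $k$ identical fast-ramping generators require $\min\{k,\,2^{T^{1-o(1)}}\}$ integer variables. This nearly matches the $\min\{kT,\,2^T\}$ obtained by not aggregating or by enumerating all commitment schedules. A compact convex hull is no remedy. We construct 0/1 sets in dimension $d$, with convex hull formulations of size $O(d)$, for which $k$ copies require $k$ integer variables whenever $k\le 2^{d^{1/2-o(1)}}$. This separates extension complexity from its counterpart with the integer decomposition property. Finally, for each $\delta>0$ and infinitely many $k$, there are $k$ block-loaded generators, with nearly equal capacities of polylogarithmic bit length, that require $k^{1-\delta}$ integer variables in a single period.

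## Nomenclature

**Indices and Sets**

| | |
|---|---|
| $g\in\mathcal G$ | Generators: $1,\dots,k$. |
| $t\in\mathcal T$ | Time periods: $1,\dots,T$. |
| $\Pi^g$ | Feasible output vectors of generator $g$. |
| $[m]$ | The set $\{1,\dots,m\}$. |
| $\mathbb F_M$ | The field with $M$ elements. All ranks are over $\mathbb F_2$. |

**Parameters**

| | |
|---|---|
| $\mathbf D$ | Load vector (MW). |
| $\underline{\mathbf P},\ \overline{\mathbf P}$ | Output limits of a committed generator (MW). |
| $\mathbf a_t$ | Fuel used by being committed in period $t$. |
| $\mathbf E$ | Fuel available to one generator. |

**Variables**

| | |
|---|---|
| $p^g$ | Output vector of generator $g$ (MW). |
| $u^g$ | Commitment vector of generator $g$, $\in\{0,1\}^T$. |
| $Z$ | Aggregated integer variables, $\in\mathbb Z^r$. |

## 1 Introduction

Unit commitment (UC) instances often contain interchangeable generators, and the resulting symmetry slows mixed-integer linear programming (MILP) solvers. An effective response is to add up the variables of these generators and impose integrality only on the totals. Knueven, Ostrowski, and Watson [1] showed that this can be done exactly for identical thermal generators. Adding up the usual 3-bin model fails when ramping limits bind, but adding up a suitable extended formulation succeeds, with $O(T^2)$ integer variables for any fleet size. Their proof uses the integer decomposition property of totally unimodular systems [2], and gives a case in which orbital shrinking [3] loses nothing.

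Later work has examined where such clustered models err [4] and has proposed stronger ones [5, 6], which were recently shown to be inexact [7]. These results concern particular formulations. They leave open whether the right formulation always exists, and [1] suggests three versions of this question.

1. Does exact aggregation survive when the generator model gains a side constraint?
2. Does a compact convex hull formulation of one unit, which is the starting point in [1], always lead to a compact exact aggregation?
3. Can exact aggregation be extended to nearly identical generators? This is the partial symmetry that [1] names as the longer-term goal.

The second question also arises in polyhedral combinatorics. Kolman, Koutecký, and Tiwary [8] ask how much larger an extended formulation must be if it is required to have the integer decomposition property. We know of no earlier superpolynomial gap.

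One approach to lower bounds on integer variables is the midpoint lemma of Lubin, Vielma, and Zadik [9]. Another transfers bounds from extension complexity [10]. Both apply to arbitrary MILP formulations, so neither isolates the effect of summation. Closer to our setting, [11, 12] study how many linear forms in the original variables must be kept integral to preserve an integer hull. We also allow each generator to be lifted arbitrarily, and we ask only that the set of servable loads be preserved.

In this paper we answer all three questions negatively, without complexity-theoretic assumptions. We consider formulations that retain every feasible fleet schedule and whose integer variables are sums over the generators. A single fuel limit can force one integer variable per generator, for fleets of up to $2^{T^{1-o(1)}}$ identical generators. The same holds, for up to $2^{d^{1/2-o(1)}}$ copies, for certain 0/1 sets in dimension $d$ with convex hull formulations of linear size. Nearly identical generators can require $k^{1-\delta}$ integer variables even when their data have polylogarithmic length.

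These results are asymptotic and worst-case. The fuel coefficients are large and vary by period, and the sets with compact hulls are artificial rather than thermal generators. Formulations not obtained by summation can avoid the bounds, as we explain in Section 2.

Section 2 defines the class of formulations. Section 3 converts exactness into a rank inequality and constructs schedules that violate it. Section 4 applies this construction to identical generators, and Section 5 treats nearly identical ones. Section 6 concludes. One combinatorial lemma is proved in the appendix.

## 2 Unit Commitment Formulation

We write UC as

$$\min\Big\{\sum_{g\in\mathcal G}\mathbf c^g(p^g)\ :\ \sum_{g\in\mathcal G}p^g=\mathbf D,\quad p^g\in\Pi^g\ \ \forall g\in\mathcal G\Big\}, \tag{1}$$

where $\Pi^g\subseteq\mathbb R^d$ and ordinarily $d=T$. A load $\mathbf D$ is *servable* if (1) is feasible. Any correct formulation must identify the servable loads, so our bounds hold whatever the costs.

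**Definition 1.** An *aggregation with $r$ integer variables* consists of a convex set $C\subseteq\mathbb R^d\times\mathbb R^r$ and maps $z^g:\Pi^g\to\mathbb Z^r$ such that

$$\Big(\sum_{g\in\mathcal G}p^g,\ \sum_{g\in\mathcal G}z^g(p^g)\Big)\in C\qquad\forall (p^1,\dots,p^k)\in\Pi^1\times\dots\times\Pi^k. \tag{2}$$

It is *exact* if $\mathbf D$ is servable whenever $(\mathbf D,Z)\in C$ for some $Z\in\mathbb Z^r$.

The set $C$ is the continuous relaxation with all auxiliary continuous variables projected out. It may depend on $k$ and may include any valid inequalities. The maps $z^g$ need not be linear, and they may differ among identical generators. If several schedules of a generator have the same output, any one of them may be used to define $z^g$.

The definition includes the aggregated 3-bin and extended formulations of [1]. It also includes two trivial exact formulations, which are available for identical generators whenever each commitment vector has a convex set of outputs:

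- Keep every $u^g_t$ as its own integer variable, so that $r=kT$.
- Count the generators using each commitment vector, so that $r\le 2^T$. Generators with the same commitment share their output equally.

Our main example is a fast-ramping generator with minimum up and down times of one period and a fuel limit (see [13] for fuel-constrained UC):

$$\underline{\mathbf P}u_t\le p_t\le\overline{\mathbf P}u_t\qquad\forall t\in\mathcal T \tag{3a}$$

$$\sum_{t\in\mathcal T}\mathbf a_tu_t\le\mathbf E \tag{3b}$$

$$u_t\in\{0,1\}\qquad\forall t\in\mathcal T. \tag{3c}$$

Without (3b), the totals $U_t=\sum_g u^g_t$ give an exact aggregation. With (3b), simply adding up the constraints can fail. For two generators with $\mathbf a=(2,2,2)$ and $\mathbf E=3$, the summed model accepts $U=(1,1,1)$, although each generator can run only once. Here the inequality $u_1+u_2+u_3\le1$ repairs the model. For positive integer data, counting flows in the network of (period, fuel used) states [14] always gives a repair, but it takes $O(T\mathbf E)$ integer variables.

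Definition 1 excludes integer variables that are not sums, such as the binary digits of $U_t$. It also excludes formulations that discard some feasible fleet schedules. These restrictions matter. By a theorem of Eisenbrand and Shmonin [15], every attainable $U$ is attained with $O(T\log T)$ distinct commitment vectors. Listing these vectors and their multiplicities yields an exact MILP for (3) with $O(T^2\log T)$ integer variables. Consequently, no argument that applies to all MILP formulations can prove the bounds below.

## 3 Obstructions to Disaggregating Solutions

As in [9], if two fleet schedules have integer vectors $Z$ that agree modulo 2, then their average is feasible for the aggregation. We use this observation on many sets of schedules at once. Each set forces one function to be affine in $z^g$ modulo 2, and a rank computation shows that few variables cannot express all of these functions.

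### 3.1 A Rank Inequality

Suppose all $k$ generators have the same set $\Pi$, and let $X\subseteq\Pi$ be finite. For each $c$ in a finite index set, let $F_c\subseteq X$ be nonempty and let $\varphi_c:F_c\to\{0,1\}$ be a labeling. We assume the following.

$(\ast)$ If $p^1,\dots,p^{2k}\in F_c$ and $\sum_i\varphi_c(p^i)$ is odd, then $\frac12\sum_ip^i$ is not servable.

Define 0/1 matrices $A$ and $B$, with rows indexed by $c$ and columns by $p\in X$. Set $A_{c,p}=1$ if and only if $p\in F_c$. Set $B_{c,p}=1$ if and only if $p\in F_c$ and $\varphi_c(p)=1$.

**Lemma 1.** *If $(\ast)$ holds and there is an exact aggregation with $r<k$ integer variables, then*

$$\operatorname{rank}B\le(r+1)^2\operatorname{rank}A.$$

*Proof.* Fix $c$ and a point $p^\circ\in F_c$. For $g\in\mathcal G$ and $p\in F_c$, let

$$\delta^g(p)=\big(z^g(p)-z^g(p^\circ),\ \varphi_c(p)-\varphi_c(p^\circ)\big)\bmod 2\ \in\ \mathbb F_2^{r+1}.$$

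Choose a maximal linearly independent family $\{\delta^g(p^g):g\in\mathcal G_c\}$ with at most one vector per generator, and let $L$ be its span.

We claim that $(0,1)\notin L$. Otherwise the vectors indexed by some $\mathcal G'\subseteq\mathcal G_c$ sum to $(0,1)$. Consider two fleet schedules. In the first, every generator uses $p^\circ$. In the second, each $g\in\mathcal G'$ uses $p^g$ instead. Their integer vectors agree modulo 2, so by (2) and convexity their average is a point of $C$ with integral $Z$. Exactness makes the average load servable. The $2k$ labels have odd sum, which contradicts $(\ast)$.

It follows that $|\mathcal G_c|=\dim L\le r$. Moreover, some linear functional $(w,s)\mapsto\theta_c\cdot w+s$ vanishes on $L$. If $g\notin\mathcal G_c$, maximality gives $\delta^g(p)\in L$ for all $p\in F_c$. Hence there are constants $\beta_{c,g}$ with

$$\varphi_c(p)\equiv\theta_c\cdot z^g(p)+\beta_{c,g}\pmod 2\qquad\forall p\in F_c,\ g\notin\mathcal G_c. \tag{4}$$

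Now select $\operatorname{rank}B$ linearly independent rows of $B$. By averaging, some generator $g$ lies outside $\mathcal G_c$ for at least a fraction $1-r/k\ge1/(r+1)$ of the selected rows $c$. On those rows, (4) gives

$$B_{c,p}=A_{c,p}\big(\theta_c\cdot z^g(p)+\beta_{c,g}\big)\qquad\forall p\in X$$

over $\mathbb F_2$. The right side is a sum of $r+1$ matrices, each obtained from a submatrix of $A$ by scaling rows and columns. Thus $\operatorname{rank}B/(r+1)\le(r+1)\operatorname{rank}A$. □

The last step is the entrywise-product bound familiar from work on the minrank of graphs, e.g., [16].

### 3.2 Schedules with a Large Rank Ratio

To obtain $(\ast)$, we will take $F_c$ to be a face and $\varphi_c$ to be affine over the reals. To make the rank ratio large, $\varphi_c$ must nevertheless be hard to express modulo 2. Dividing a count by a large power of two achieves both. The next lemma, proved in the appendix, enforces the required divisibility using only local constraints.

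**Lemma 2.** *For every $n\ge2$ there are a power of two $q$ and a system $\Phi$ of at most $2N$ constraints on Boolean variables $\zeta_1,\dots,\zeta_N$, with $n\le N\le n2^{O(\sqrt{\log n})}$, such that each constraint involves at most three variables and:*

*(a) every solution has $\zeta_1+\dots+\zeta_{2q-1}\in\{q-1,\,2q-1\}$;*

*(b) the number of solutions in which this sum is $2q-1$ is odd;*

*(c) for every $S\subseteq[N]$ with $|S|\le n$, the number of solutions with $\zeta_i=1$ for all $i\in S$ is even.*

We turn $\Phi$ into a matrix by composition with a small gadget, in the manner of Pitassi and Robere [17]. For words $c,x\in[m]^N$, let $\zeta(c,x)\in\{0,1\}^N$ have a one exactly where $c$ and $x$ agree.

**Lemma 3.** *Let $m\ge3$ be odd and let $\Psi\subseteq\{0,1\}^N$. Call $S\subseteq[N]$ active if an odd number of points of $\Psi$ equal one throughout $S$. The 0/1 matrix indicating the pairs $(c,x)$ with $\zeta(c,x)\in\Psi$ has rank*

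$$\sum_{S\text{ active}}(m-1)^{N-|S|}.$$

*Proof.* Let $J$ be the $m\times m$ all-ones matrix over $\mathbb F_2$, and put $G_1=I$ and $G_0=I+J$. The matrix in question is

$$\sum_{\zeta\in\Psi}G_{\zeta_1}\otimes\dots\otimes G_{\zeta_N}.$$

Since $m$ is odd, $J^2=J$. Hence $\mathbb F_2^m=\operatorname{im}J\oplus\ker J$, with summands of dimensions $1$ and $m-1$. On $\ker J$, both $G_0$ and $G_1$ are the identity. On $\operatorname{im}J$, $G_1$ is the identity and $G_0$ is zero.

The tensor space therefore has one summand for each $S\subseteq[N]$, obtained by taking $\operatorname{im}J$ in the positions of $S$ and $\ker J$ elsewhere. This summand has dimension $(m-1)^{N-|S|}$. The matrix acts on it as the identity if $S$ is active, and as zero otherwise. □

We say that $\Pi$ contains a *$k$-rigid copy* of a 0/1 set $X$ if there is an injective affine map $\iota$ with two properties: $\iota(X)\subseteq\Pi$, and any $k$ points of $\Pi$ whose average lies in $\operatorname{conv}\iota(X)$ all belong to $\iota(X)$.

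**Theorem 1.** *There is a constant $\kappa$ such that the following holds for every $n\ge2$. There is a 0/1 matrix $H$ without zero columns, with at most $n2^{\kappa\sqrt{\log n}}$ rows and columns and at most $2^{\kappa\sqrt{\log n}}$ ones per row, that defines a set*

$$X_n=\{y\in\{0,1\}^{d_n}:Hy=\mathbf 1\}$$

*with this property. If $\Pi$ contains a $k$-rigid copy of $X_n$, then every exact aggregation of $k$ generators with feasible set $\Pi$ has at least $\min\{k,2^n\}$ integer variables.*

*Proof.* Take $\Phi$ from Lemma 2, and let $m$ be the least odd integer with $m-1\ge12N/n$. Then $m=2^{O(\sqrt{\log n})}$. Let $S_j$ index the variables of the $j$th constraint.

Encode a word $x\in[m]^N$ by a binary vector $y(x)$. For $\sigma\in[m]$, the coordinate $y_{i,\sigma}$ indicates $x_i=\sigma$. For $\alpha\in[m]^{S_j}$, the coordinate $y^j_\alpha$ indicates that $x$ equals $\alpha$ on $S_j$. These vectors are precisely the binary solutions of

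$$\sum_{\sigma\in[m]}y_{i,\sigma}=1\qquad\forall i\in[N] \tag{5a}$$

$$\sum_{\alpha:\,\alpha_i=\sigma}y^j_\alpha+\sum_{\sigma'\ne\sigma}y_{i,\sigma'}=1\qquad\forall j,\ i\in S_j,\ \sigma\in[m]. \tag{5b}$$

Let $H$ be the matrix of (5). It has at most $N+6Nm$ rows, at most $Nm+2Nm^3$ columns, and at most $m^2+m$ ones per row.

For $c\in[m]^N$ define

$$F_c=\{y(x):\zeta(c,x)\text{ solves }\Phi\},\qquad\varphi_c(y)=\frac1q\Big(\sum_{i=1}^{2q-1}y_{i,c_i}-(q-1)\Big).$$

The set $F_c$ is nonempty by Lemma 2(b). It consists of the points of $X_n$ that vanish on certain coordinates, namely those $y^j_\alpha$ for which the agreement pattern of $\alpha$ with $c$ violates constraint $j$. By Lemma 2(a), the affine function $\varphi_c$ takes only the values $0$ and $1$ on $F_c$.

Identify $X_n$ with its copy in $\Pi$. To check $(\ast)$, suppose that half the sum of $2k$ points of $F_c$ equals a sum of $k$ points of $\Pi$. By rigidity, these $k$ points lie in $X_n$. By nonnegativity, they vanish on the coordinates defining $F_c$, so they lie in $F_c$. As $\varphi_c$ is affine, the sum of the $2k$ labels is twice the sum of the $k$ labels. It is therefore even, and $(\ast)$ holds.

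Lemmas 2(b) and 3 give $\operatorname{rank}B\ge(m-1)^N$, from the term $S=\emptyset$. Lemmas 2(c) and 3, together with $\binom Nj\le(3N/j)^j$, give

$$\frac{\operatorname{rank}A}{(m-1)^N}\le\sum_{j>n}\binom Nj(m-1)^{-j}\le\sum_{j>n}4^{-j}=\frac{4^{-n}}3.$$

If $r<k$, Lemma 1 now yields $(r+1)^2\ge3\cdot4^n$, so $r\ge2^n$. □

## 4 The Impact on Identical Generators

### 4.1 Fast-Ramping Generators with a Fuel Limit

A single fuel constraint can encode all the equations (5).

**Theorem 2.** *Let $0\le\underline{\mathbf P}\le\overline{\mathbf P}$ with $\overline{\mathbf P}>0$, and let $T$ be sufficiently large. There are positive integers $\mathbf a_1,\dots,\mathbf a_T,\mathbf E$ of $O(T\log T)$ bits such that, for every $k$, every exact aggregation of $k$ copies of generator (3) has at least*

$$\min\{k,\,2^n\}\quad\text{integer variables, where}\quad n=\big\lfloor T\,2^{-\kappa\sqrt{\log T}}\big\rfloor=T^{1-o(1)}.$$

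*Proof.* For this $n$, the matrix $H$ has at most $T$ rows and columns. Set

$$\mathbf a_t=\sum_jH_{jt}(T+1)^j\quad(t\le d_n),\qquad\mathbf E=\sum_j(T+1)^j,$$

where $j$ runs over the rows. For $t>d_n$ set $\mathbf a_t=\mathbf E+1$. The generator cannot run in those periods, and we omit them from the notation. For binary $u$, every entry of $Hu$ lies between $0$ and $T$. By uniqueness of base-$(T+1)$ expansions, $\mathbf a\cdot u=\mathbf E$ if and only if $u\in X_n$.

We show that $\iota(y)=\overline{\mathbf P}y$ gives a $k$-rigid copy. Clearly $\iota(X_n)\subseteq\Pi$. Suppose feasible outputs $p^g$, with commitments $u^g$, have average $\overline{\mathbf P}\bar y$ for some $\bar y\in\operatorname{conv}X_n$. Constraints (3a) give $\sum_gu^g\ge k\bar y$, while (3b) gives

$$\mathbf a\cdot\sum_gu^g\le k\mathbf E=\mathbf a\cdot k\bar y.$$

Since $\mathbf a>0$, we have $\sum_gu^g=k\bar y$, and every generator exhausts its fuel. Thus $u^g\in X_n$ for all $g$. Finally, $\sum_gp^g=\overline{\mathbf P}\sum_gu^g$ forces $p^g=\overline{\mathbf P}u^g$. Theorem 1 completes the proof. □

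For $k\le2^n$, no aggregation improves on the unit-level model by more than a factor of $T$. For larger fleets, no aggregation reduces the exponent $T$ of schedule enumeration below $T^{1-o(1)}$. When $\underline{\mathbf P}=\overline{\mathbf P}=1$, generators are bins and periods are item types, so the theorem also applies to the cutting stock problem.

### 4.2 Units with a Compact Convex Hull

One might attribute Theorem 2 to the complexity of the knapsack polytope. We now show that the obstruction persists when the convex hull is simple. We add schedules that make the points of $X_n$ pairwise nonadjacent in the hull, but that cannot help a fleet of moderate size serve the relevant loads. The idea of deleting nonadjacent vertices independently is related to the forbidden-vertices problem [18].

**Lemma 4.** *For every $n\ge1$ there is a set $Y\subseteq\{0,1\}^{4n}$ with $|Y|\le4n$ such that:*

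*(a) $\frac12\mathbf 1\in\operatorname{conv}Y$;*

*(b) every nonempty multiset of vectors from $Y$ whose sum is a multiple of $\mathbf 1$ has more than $2^n$ members.*

*Proof.* Let $R=[n]\times\{1,2\}\subseteq[n]\times[4]$. Form a list of $4n$ sets, consisting of $R$ and the sets obtained from $R$ by one of the following replacements:

- $(j,1)$ by $(j,3)$, or $(j,1)$ by $(j,4)$, or $(j,2)$ by $(j,3)$, for $j\le n$;
- $(j+1,1)$ by both $(j,3)$ and $(j,4)$, for $j<n$.

For each element of $[n]\times[4]$, place in $Y$ the vector recording which listed sets contain it.

A combination of these vectors with weights $w$ is a multiple of $\mathbf 1$ exactly when every listed set has the same weight as $R$. This holds exactly when $w(j,i)=2^{j-1}w(1,1)$ for all $j$ and $i$. In that case $R$ carries half the total weight, which gives (a). Nonnegative integer weights of this form, not all zero, have total at least $4(2^n-1)>2^n$, which gives (b). □

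In particular, $Y$ contains neither $\mathbf 0$ nor $\mathbf 1$.

**Theorem 3.** *For every sufficiently large $d$ there are a set $\Pi\subseteq\{0,1\}^d$ and an integer $n=d^{1/2-o(1)}$ such that:*

*(a) $\operatorname{conv}\Pi$ is the projection of a linear system with $O(d)$ variables and constraints and coefficients in $\{0,\pm1\}$;*

*(b) for every $k\le2^n$, every exact aggregation of $k$ copies of $\Pi$ has at least $k$ integer variables.*

*Proof.* Describe $X_n$ by clauses. For each row of $H$, one clause requires at least one of its variables to be true, and a clause for each pair forbids both being true. There are $n2^{O(\sqrt{\log n})}$ clauses. We may therefore choose $n=\sqrt d\,2^{-O(\sqrt{\log d})}$ so that both $4nd_n$ and the number of clauses are at most $d$. Unused coordinates are fixed to zero.

A point of $\Pi$ consists of blocks $p_1,\dots,p_{d_n}$, each belonging to $V=Y\cup\{\mathbf 0,\mathbf 1\}$. Let $\iota(y)=(y_1\mathbf 1,\dots,y_{d_n}\mathbf 1)$, and define

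$$\Pi=\iota(X_n)\ \cup\ \{p\in V^{d_n}:p_i\in Y\text{ for some }i\}.$$

Suppose that $k\le2^n$ points of $\Pi$ have their average in $\operatorname{conv}\iota(X_n)$. In each block, the summands from $Y$ then add up to a multiple of $\mathbf 1$. By Lemma 4(b) there are no such summands. The copy is thus $k$-rigid, and Theorem 1 gives (b).

For (a), consider the system

$$p_i=\sum_{v\in V}\lambda_{i,v}v,\qquad\sum_{v\in V}\lambda_{i,v}=1,\qquad\lambda_i\ge0\qquad\forall i \tag{6a}$$

$$\eta=\sum_i\sum_{v\in Y}\lambda_{i,v} \tag{6b}$$

$$\eta+\sum_{i\in K^+}\lambda_{i,\mathbf 1}+\sum_{i\in K^-}\lambda_{i,\mathbf 0}\ge1\qquad\text{for every clause }K, \tag{6c}$$

where $K^+$ and $K^-$ index the positive and negative literals of $K$. It has the stated size, and every point of $\Pi$ extends to a solution. It remains to show that every solution has $p\in\operatorname{conv}\Pi$.

For each $i$, subtract $\mu=\min\{\lambda_{i,\mathbf 0},\lambda_{i,\mathbf 1}\}$ from both of these weights, and distribute $2\mu$ over $Y$ according to Lemma 4(a). This preserves $p_i$. It also preserves (6c), because $\eta$ grows by $2\mu$. We may therefore assume $\lambda_{i,\mathbf 0}\lambda_{i,\mathbf 1}=0$ for all $i$. We now find a random point of $\Pi$ whose $i$th block has distribution $\lambda_i$. Its mean is then $p$.

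*Case 1.* Suppose $\eta<1$. Set $y_i=1$ if $\lambda_{i,\mathbf 1}>0$, and $y_i=0$ otherwise. By (6c), every clause has a literal of positive weight, and that literal is true under $y$. So $y\in X_n$. Draw the blocks independently. The outcome either has a block in $Y$ or equals $\iota(y)$, and hence lies in $\Pi$.

*Case 2.* Suppose $\eta\ge1$. Lay arcs of lengths $\sum_{v\in Y}\lambda_{i,v}$, for $i=1,\dots,d_n$, end to end around a circle of circumference one. They cover the circle. For each $i$, divide the $i$th arc among the vectors of $Y$, and its complement between $\mathbf 0$ and $\mathbf 1$, with lengths given by $\lambda_i$. A uniform point of the circle then selects every block with the required distribution. At least one selected block lies in $Y$, so the outcome lies in $\Pi$. □

Recall that a polytope $Q$ has the *integer decomposition property* if, for every $k$, every integer point of $kQ$ is a sum of $k$ integer points of $Q$. Theorem 3 answers the question from [8] with a gap between $O(d)$ and $2^{d^{1/2-o(1)}}$.

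**Corollary 1.** *Let $\Pi$ and $n$ be as in Theorem 3. Suppose an affine map $\pi$ with integer coefficients takes an integral polytope $Q$ onto $\operatorname{conv}\Pi$. If $Q$ has the integer decomposition property, then $\dim Q\ge2^n$. In particular, $Q$ has more than $2^n$ facets.*

*Proof.* By choosing lattice coordinates on its affine hull, we may assume $Q\subseteq\mathbb R^r$ with $r=\dim Q$. Each $p\in\Pi$ is a vertex of $\operatorname{conv}\Pi$, so it is the image of some vertex $z(p)$ of $Q$. Take $k=2^n$, $z^g=z$, and

$$C=\{(k\pi(Z/k),\,Z):Z\in kQ\}.$$

Then (2) holds. An integer $Z\in kQ$ decomposes into $k$ integer points of $Q$. Their images are integer points of $\operatorname{conv}\Pi$, and so belong to $\Pi$. The aggregation is exact, and Theorem 3(b) gives $r\ge2^n$. □

## 5 The Impact on Nearly Identical Generators

We now drop the fuel limit and consider a single period. The generators are block-loaded, meaning $\Pi^g=\{0,\overline{\mathbf P}^g\}$. If their capacities are equal, one integer variable suffices.

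If the capacities may have $\Theta(k)$ bits, a lower bound is easy: perturbing them by distinct powers of three lets the midpoint lemma [9] force $k$ integer variables. With polylogarithmically many bits, there are too few servable loads for that lemma to give more than a polylogarithmic bound. Summation nevertheless remains almost useless. The proof uses the modular intersection matrices of Frankl and Wilson [19].

**Theorem 4.** *Fix $\varepsilon>0$ and an integer $s\ge3$. For infinitely many $k$ there are $k$ block-loaded generators, with integer capacities of $O(\log^{s+1}k)$ bits that lie within a factor $1+\varepsilon$ of one another, such that every exact aggregation over one period has at least $k^{1-2/s}$ integer variables.*

*Proof.* Let $q$ be a power of two, and set $N=sq-1$ and $m=2^s$. Index the $k=2^{sN}$ generators by words $x\in[m]^N$. Let $\tau(c,x)$ be the number of positions in which $c$ and $x$ agree.

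Let $b(x)\in\{0,1\}^\ell$ list the indicators of the events that $x$ equals $\alpha$ on $S$, for all $|S|\le s$ and $\alpha\in[m]^S$. Then $\ell=O(\log^sk)$. For fixed $c$, every polynomial of degree at most $s$ in $\tau(c,x)$ is a linear function of $b(x)$. With $\beta=2k+1$, set

$$\overline{\mathbf P}^x=\lceil1/\varepsilon\rceil\beta^\ell+\sum_{j=1}^{\ell}\beta^{j-1}b_j(x).$$

These capacities have the stated length and spread. If $\lambda\in\{0,\frac12,1\}^k$ and $u\in\{0,1\}^k$ give the same total capacity, then doubling and comparing the lowest $\ell$ digits in base $\beta$ yields

$$\sum_x\lambda_xb(x)=\sum_xu_xb(x). \tag{7}$$

Define $A_{c,x}=\binom{\tau(c,x)}{q-1}\bmod2$. By Lucas' theorem, $A_{c,x}=1$ exactly when $\tau(c,x)\in\{q-1,2q-1,\dots,sq-1\}$. The binomial coefficient counts the partial words on $q-1$ positions that are common to $c$ and $x$. Each partial word contributes a matrix of rank one, so

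$$\operatorname{rank}A\le\binom N{q-1}m^{q-1}\le2^{2N}=k^{2/s}.$$

Take an exact aggregation and let $w_x=z^x(\overline{\mathbf P}^x)-z^x(0)\bmod2$. We claim that $w_c$ is not in the span of $\{w_x:x\ne c,\ A_{c,x}=1\}$. Otherwise there is a set $I\ni c$, contained in the support of row $c$, with $\sum_{x\in I}w_x=0$. Let

$$f(x)=\prod_{j=1}^{s}\big(\tau(c,x)-jq+1\big),\qquad \tilde f(x)=\prod_{j=1}^{s-1}\big(\tau(c,x)-jq+1\big).$$

The zeros of $f$ form the support of row $c$. Among these zeros, $\tilde f$ is nonzero only at $x=c$.

Average the schedule that commits $\{x:f(x)>0\}$ with the schedule that also commits $I$. The average $\lambda$ has integral $Z$, so exactness gives a binary $u$ satisfying (7). Consequently

$$\sum_xu_xf(x)=\sum_{x:\,f(x)>0}f(x),$$

which forces $u_x=\lambda_x$ wherever $f(x)\ne0$. Applying (7) to $\tilde f$ then gives $u_c=\lambda_c=\frac12$. This contradiction proves the claim.

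For each $c$ we can therefore choose $\theta_c\in\mathbb F_2^r$ with $\theta_c\cdot w_c=1$, and with $\theta_c\cdot w_x=0$ for every other $x$ in the support of row $c$. The matrix with entries $A_{c,x}(\theta_c\cdot w_x)$ is the $k\times k$ identity. Hence $k\le r\operatorname{rank}A\le rk^{2/s}$. □

## 6 Conclusion

We have shown that exact aggregation by summation depends on special structure in the thermal generator model. Identical units do not guarantee it, since one fuel limit with large hourly coefficients can make the two trivial formulations nearly optimal. A linear-size convex hull formulation does not guarantee it either, and it can be lost under arbitrarily small relative differences in capacity. Exact formulations with few integer variables for such models must therefore rely on further structure in the data, use integer variables that are not sums, or discard some feasible fleet schedules.

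## References

[1] B. Knueven, J. Ostrowski, and J.-P. Watson, "Exploiting identical generators in unit commitment," *IEEE Transactions on Power Systems*, vol. 33, no. 4, pp. 4496–4507, 2018.

[2] S. Baum and L. E. Trotter Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems," in *Optimization and Operations Research*. Springer, 1978, pp. 15–23.

[3] M. Fischetti and L. Liberti, "Orbital shrinking," in *International Symposium on Combinatorial Optimization*. Springer, 2012, pp. 48–58.

[4] J. Meus, K. Poncelet, and E. Delarue, "Applicability of a clustered unit commitment model in power system modeling," *IEEE Transactions on Power Systems*, vol. 33, no. 2, pp. 2195–2204, 2018.

[5] G. Morales-España and D. A. Tejada-Arango, "Modeling the hidden flexibility of clustered unit commitment," *IEEE Transactions on Power Systems*, vol. 34, no. 4, pp. 3294–3296, 2019.

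[6] B. Zhang, T. Ding, and Y. Xiao, "A tight unit aggregation for unit commitment to eliminate symmetry," *IEEE Transactions on Power Systems*, vol. 40, no. 6, pp. 5264–5275, 2025.

[7] Z. Duan and Z. Li, "A counterexample to two representative unit aggregation formulations for unit commitment," arXiv:2609.11139, 2026.

[8] P. Kolman, M. Koutecký, and H. R. Tiwary, "Extension complexity, MSO logic, and treewidth," *Discrete Mathematics & Theoretical Computer Science*, vol. 22, no. 4, 2020.

[9] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, vol. 47, no. 1, 2022.

[10] A. Cevallos, S. Weltge, and R. Zenklusen, "Lifting linear extension complexity bounds to the mixed-integer setting," in *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[11] J. Bader, R. Hildebrand, R. Weismantel, and R. Zenklusen, "Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix," *Mathematical Programming*, vol. 169, 2018.

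[12] J. Paat, M. Schlöter, and R. Weismantel, "The integrality number of an integer program," *Mathematical Programming*, vol. 192, 2022.

[13] K. Pan, M. Zhao, C.-L. Li, and F. Qiu, "A polyhedral study on fuel-constrained unit commitment," *INFORMS Journal on Computing*, vol. 34, no. 6, 2022.

[14] J. M. Valério de Carvalho, "Exact solution of bin-packing problems using column generation and branch-and-bound," *Annals of Operations Research*, vol. 86, pp. 629–659, 1999.

[15] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Operations Research Letters*, vol. 34, no. 5, pp. 564–568, 2006.

[16] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Transactions on Information Theory*, vol. 55, no. 8, 2009.

[17] T. Pitassi and R. Robere, "Lifting Nullstellensatz to monotone span programs over any field," in *ACM Symposium on Theory of Computing*, 2018.

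[18] G. Angulo, S. Ahmed, S. S. Dey, and V. Kaibel, "Forbidden vertices," *Mathematics of Operations Research*, vol. 40, no. 2, 2015.

[19] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, pp. 357–368, 1981.

[20] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *CRYPTO*, 2003.

[21] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[22] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *ACM Symposium on Theory of Computing*, 1988.

[23] S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi, "Linear gaps between degrees for the polynomial calculus modulo distinct primes," *Journal of Computer and System Sciences*, vol. 62, no. 2, 2001.

[24] G. Hegedűs, "Balancing sets of vectors," *Studia Scientiarum Mathematicarum Hungarica*, vol. 47, no. 3, 2010.

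[25] L. H. Harper, "Optimal assignments of numbers to vertices," *Journal of the Society for Industrial and Applied Mathematics*, vol. 12, no. 1, pp. 131–135, 1964.

## Appendix

Here we prove Lemma 2. The system must verify that a count takes one of two values, without any small set of variables revealing which one. This is the goal of private circuits [20]. We use Shamir's secret sharing [21], its multiplication rule [22], and flow constraints modulo an odd prime [23]. The final parity calculation is the one behind a lemma of Hegedűs [24].

## A Constructing the Boolean System

### A.1 Sharing the Count

Let $e\ge2$ be an integer, to be chosen later, and set $h=2^e$ and $q=h^e$. Choose a prime $M$ with $2q<M<4q$. For bits $\zeta_1,\dots,\zeta_{2q-1}$, write $|\zeta|$ for their sum and put $\sigma=|\zeta|-(q-1)$. Then $|\zeta|\in\{q-1,2q-1\}$ if and only if $\sigma(\sigma-q)=0$ in $\mathbb F_M$.

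Take the complete rooted tree of depth $e$ in which each internal node has $2h$ children. A *sharing* assigns a value $s_\nu\in\mathbb F_M$ to every node $\nu$, subject to one condition. For each internal node $\nu$, there must be a polynomial $f_\nu$ of degree less than $h$ such that $f_\nu(0)=s_\nu$ and the children of $\nu$ have values $f_\nu(1),\dots,f_\nu(2h)$. The sharings form a vector space over $\mathbb F_M$.

**Lemma 5.** *For every set $W$ of fewer than $h^e$ leaves, some sharing has root value $1$ and vanishes on $W$.*

*Proof.* We induct on the depth $e$ with $h$ fixed. At depth zero, $W$ is empty. Otherwise, call a child of the root *heavy* if at least $h^{e-1}$ leaves of $W$ lie in its subtree. There are at most $h-1$ heavy children, so some polynomial $f$ of degree less than $h$ vanishes at their indices and has $f(0)=1$. Give each heavy subtree the zero sharing. Give the subtree of any other child $i$ the sharing supplied by induction, multiplied by $f(i)$. □

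Let $\lambda_1,\dots,\lambda_{2h}$ be the interpolation coefficients for which $f(0)=\sum_i\lambda_if(i)$ whenever $\deg f<2h$. For a leaf $\omega$, let $\lambda_\omega$ be the product of these coefficients along the path from the root. If $\gamma$ is a polynomial of degree at most two, then $\gamma\circ f_\nu$ has degree less than $2h$. Applying the interpolation formula at every level gives, for every sharing,

$$\gamma(s_{\mathrm{root}})=\sum_\omega\lambda_\omega\gamma(s_\omega). \tag{8}$$

The same formula expresses each $s_\nu$ as a fixed linear form in the leaves below $\nu$.

Our *primary variables* are the bits $\zeta_1,\dots,\zeta_{2q-1}$ and the leaf values $s_\omega$. For each internal node, impose the $h$ linear equations stating that the forms of its $2h$ children are the values at $1,\dots,2h$ of a polynomial of degree less than $h$. These equations hold exactly when the leaf values extend to a sharing, and the extension is then unique. Also impose

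$$\sum_\omega\lambda_\omega s_\omega-|\zeta|+q-1=0,\qquad\sum_\omega\lambda_\omega s_\omega(s_\omega-q)=0. \tag{9}$$

By (8), a solution of all these equations consists precisely of bits with $|\zeta|\in\{q-1,2q-1\}$ and a sharing with root value $\sigma$.

Every equation has the form $\sum_v\gamma_v=0$, where each term $\gamma_v$ is constant or is a polynomial of degree at most two in one primary variable. There are $(2h)^e=2^eq$ leaves, and each occurs in at most $eh+2$ equations. The total number of terms is therefore $q2^{O(e)}$.

### A.2 Making the Equations Local

Pad each equation with zero terms until the number of terms is a power of two. Identify its terms with the vertices of a hypercube, using a separate hypercube for each equation. Orient the edges arbitrarily, give each a flow variable in $\mathbb F_M$, and replace the equation by

$$(\text{net flow out of }v)=\gamma_v\qquad\text{for every vertex }v. \tag{10}$$

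On a connected graph, such a system is solvable exactly when its right-hand sides sum to zero. Its solutions then form an affine space over $\mathbb F_M$, so their number is odd. In particular, the constraints (10) admit the same primary values as the original equations.

We call the primary variables and the flow variables *symbols*. There are $q2^{O(e)}$ symbols and constraints. Each hypercube has dimension $O(e^2)$, so each constraint involves at most $\Delta=\kappa_1e^2$ symbols, for an absolute constant $\kappa_1$.

### A.3 Counting Solutions

**Lemma 6.** *The system (10), taken over all hypercubes, has an odd number of solutions with $|\zeta|=2q-1$. If the values of fewer than $q/2$ symbols are prescribed, it has an even number of solutions agreeing with them.*

*Proof.* Only one bit vector has $|\zeta|=2q-1$. The sharings with root value $q$ form a nonempty affine space over $\mathbb F_M$, and each extends to an odd number of flows. This proves the first statement.

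For the second, consider one hypercube and delete its set $R$ of prescribed edges. Call a component *small* if it has at most half the vertices. At most one component is not small. The edge-isoperimetric inequality for the hypercube [25] implies that a set $K$ of at most half the vertices has at least $|K|$ boundary edges. Each edge of $R$ borders at most two components, so the small components contain at most $2|R|$ vertices in total.

Fix primary values that solve the equations of Section A.1. The prescribed flows extend to this hypercube exactly when the net outflow from each component equals the sum of its terms. In that case the number of extensions is odd. Since all the terms sum to zero, it suffices to check the small components.

Let $W$ consist of the primary variables that are prescribed or that occur in a small component of some hypercube. Then $|W|<q$. We have shown that, modulo 2, the number of ways to extend a primary solution consistently with the prescription is a function only of its values on $W$.

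Sum this function over the sharings with a given root value. By Lemma 5, some sharing has root value $1$ and vanishes on the leaves in $W$. Adding multiples of it gives bijections between the sharings with different root values, and these bijections preserve the values on $W$. The sum is therefore independent of the root value. It is a function $\chi(\zeta)$ only of the bits in $W$.

By Lucas' theorem, $\binom{|\zeta|}{q-1}$ is odd exactly when $|\zeta|\in\{q-1,2q-1\}$. Modulo 2, the number of solutions is thus

$$\sum_{\zeta\in\{0,1\}^{2q-1}}\binom{|\zeta|}{q-1}\chi(\zeta)=\sum_{|S|=q-1}\ \sum_{\zeta\in\{0,1\}^{2q-1}}\chi(\zeta)\prod_{i\in S}\zeta_i.$$

For each $S$, the inner summand depends on at most $2q-2$ of the $2q-1$ bits. Every inner sum is therefore even. □

### A.4 Proof of Lemma 2

Given $n$, choose the least $e\ge2$ for which $q=2^{e^2}>2n\Delta$. Then $e=O(\sqrt{\log n})$ and $q=n2^{O(e)}$.

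Write each field-valued symbol in binary, using $O(e^2)$ bits. Each constraint (10) can be tested by a Boolean circuit with $e^{O(1)}$ gates of fan-in at most two, which also rejects bit strings that do not represent field elements.

The variables of $\Phi$ are $\zeta_1,\dots,\zeta_{2q-1}$, the bits of the other symbols, and the values of all gates. Its constraints state that each gate is evaluated correctly and that each circuit accepts. There are $N=q2^{O(e)}=n2^{O(\sqrt{\log n})}$ variables, with $N\ge2q-1\ge n$. There are at most $2N$ constraints, each on at most three variables.

The solutions of $\Phi$ correspond bijectively to those of (10). Property (a) follows from Section A.1, and (b) from the first statement of Lemma 6.

For (c), each Boolean variable is a function of at most $\Delta$ symbols. Requiring at most $n$ Boolean variables to equal one is therefore a condition on at most $n\Delta<q/2$ symbols. This condition is a disjoint union of prescriptions of those symbols. By the second statement of Lemma 6, each prescription contributes an even number of solutions. □
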